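\documentclass[10pt,conference]{IEEEtran}

\usepackage{amsmath,amssymb}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{remark}{Remark}[section]

\newcommand{\rrr}{\mathfrak{R}}
\newcommand{\code}{\mathcal{C}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\cJ}{\mathcal{J}}
\newcommand{\bldb}{\boldsymbol{b}}
\newcommand{\bldc}{\boldsymbol{c}}
\newcommand{\bldx}{\boldsymbol{x}}
\newcommand{\bldy}{\boldsymbol{y}}
\newcommand{\zeros}{\boldsymbol{0}}

\begin{document}

\title{Codeword-Independent Performance of Linear-Programming and Sum-Product Decoding on Symmetric Channels via a Graph Automorphism}
\author{Claude}
\date{Autonomous unpublished manuscript}


\maketitle

\begin{abstract}
A short proof is given of a theorem of Flanagan on linear codes over finite rings. The theorem states that, on a memoryless channel which is symmetric with respect to addition in the ring, and with decoder ties counted as errors, the codeword error probability of linear-programming and of sum-product decoding does not depend on which codeword is sent. Both decoders are written on one graph, whose vertices are symbol values and local codewords, in a form that uses no ring operation. Adding a codeword is an automorphism of this graph. This one fact replaces the separate computations on the polytope and on the messages in the original proof.
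\end{abstract}

\section{Introduction}

Sum-product (SP) decoding \cite{Gallager} and linear-programming (LP) decoding \cite{Feldman,FSBG} are usually analyzed and simulated on the assumption that the all-zero codeword is sent. This assumption needs a symmetry of the channel, and a proof that the decoder respects that symmetry.

For maximum-likelihood decoding, such results appear in \cite{Forney,Hof}. Binary codes were treated in \cite{Richardson} for message passing and in \cite{Feldman} for LP decoding, and coset codes over $GF(q)$ were treated in \cite{Bennatan}. Flanagan \cite{Flanagan} proved the result for both decoders over any finite ring; the LP part is also \cite[Theorem 5.1]{FSBG}. That proof uses two arguments. For LP decoding, it relates two cost vectors in three cases, constructs an affine map of the polytope and its inverse, and checks feasibility and cost in two cases each. For SP decoding, it follows the messages through the iterations, changing variables in the parity-check equations. The case distinctions arise because the LP has no coordinate for the symbol $0$. The constant-weight embedding of \cite{Honda} supplies this coordinate. Liu and Draper \cite{Liu} noted that this embedding treats all symbols alike and gives the same LP error rate, and they proved codeword independence for a decoder over $GF(2^m)$ based on the alternating direction method of multipliers.

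In this work the two parts of Flanagan's theorem are proved together. Each decoder is shown to depend only on a vertex-weighted graph, so the only algebraic step left is to check that translation by a codeword preserves adjacency. The ingredients are known. Translation by the transmitted codeword and the accompanying substitution at the channel output are those of \cite{Flanagan}, and the extra LP coordinate is that of \cite{Honda}. The graph is the Cai--F\"urer--Immerman graph \cite{CFI} of the parity checks, in the form given by Berkholz and Grohe \cite[Section 3]{Berkholz}, who also use its translation maps. The invariance of LP relaxations under symmetries of a graphical model is used in lifted inference \cite{Bui}. The contribution here is to place both decoders on this graph, which makes the decoder-specific computations unnecessary. No result from these references is assumed.

\section{General Framework}

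Let $\rrr$ be a ring with $q$ elements, and let $\cH$ be a matrix over $\rrr$ with rows indexed by $\cJ=\{1,\dots,m\}$ and columns by $\cI=\{1,\dots,n\}$. Write $\cI_j$ for the support of row $j$ and $\cJ_i$ for the support of column $i$. Check $j$ defines the additive group
\[
\code_j=\Big\{\bldb\in\rrr^{\cI_j} : \sum_{i\in\cI_j} b_i\,\cH_{j,i}=0\Big\}.
\]
The code $\code$ consists of the words $\bldc\in\rrr^n$ whose restriction $\bldx_j(\bldc)=(c_i)_{i\in\cI_j}$ lies in $\code_j$ for every $j$.

The channel is memoryless, with transition probability or density $p(y|\alpha)$. Its output alphabet $\Sigma$ is a finite set with counting measure, or $\mathbb{R}^l$ or $\mathbb{C}^l$ with Lebesgue measure.

We define a bipartite graph $\Gamma$. Its vertices are divided into disjoint \emph{blocks}
\[
V_i=\{i\}\times\rrr \quad (i\in\cI),\qquad W_j=\{j\}\times\code_j \quad (j\in\cJ),
\]
and its edges are given by
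\[
(i,\alpha)\sim(j,\bldb) \iff i\in\cI_j \text{ and } b_i=\alpha .
\]
Let $V=\bigcup_i V_i$. A word $\bldc$ is represented by the function $\chi_{\bldc}$ on $V$ which equals $1$ at the vertices $(i,c_i)$ and $0$ elsewhere. A received word $\bldy\in\Sigma^n$ is represented by the weights
\[
P_{\bldy}(i,\alpha)=p(y_i|\alpha).
\]

\section{Decoding Algorithms}

We write the two decoders of \cite{Flanagan} on $\Gamma$. Each takes the weights $P=P_{\bldy}$ as its input.

\subsection{Linear-Programming Decoder}

The LP has a variable $w(u)$ for each vertex $u$ of each $W_j$, and a variable $f(i,\alpha)$ for each $i\in\cI$ and $\alpha\neq0$. The constraints are
\begin{gather}
w\ge 0,\qquad \sum_{u\in W_j}w(u)=1 \quad (j\in\cJ), \label{eq:w}\\
f(v)=\sum_{u\in W_j,\;u\sim v}w(u)\quad (v\in V_i,\ j\in\cJ_i), \label{eq:marginal}
\end{gather}
where (\ref{eq:marginal}) is imposed for $v=(i,\alpha)$ with $\alpha\ne0$. The cost to be minimized is
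\[
F=\sum_{i\in\cI}\sum_{\alpha\neq0}f(i,\alpha)\log\frac{P(i,0)}{P(i,\alpha)} .
\]

Define slack variables $f(i,0)$ by
\begin{equation}
\sum_{v\in V_i}f(v)=1\quad(i\in\cI). \label{eq:f}
\end{equation}
Then (\ref{eq:marginal}) also holds at $v=(i,0)$, because both of its sides sum to $1$ over $V_i$. Moreover $F=\sum_i\log P(i,0)-\sum_{v\in V}f(v)\log P(v)$, and the first sum is a constant. The LP is therefore to
\begin{equation}
\text{maximize}\quad \sum_{v\in V}f(v)\log P(v) \label{eq:objective}
\end{equation}
subject to (\ref{eq:w})--(\ref{eq:f}), with (\ref{eq:marginal}) now imposed at every vertex of $V$. (If $P$ has zeros, $F$ is not real-valued. We then use (\ref{eq:objective}), requiring $f(v)=0$ and omitting the term wherever $P(v)=0$.)

We say that the LP decoder \emph{recovers} $\bldc$ from $P$ if $\chi_{\bldc}$ is the only optimal $f$.

\subsection{Sum-Product Decoder}

For $v\in V_i$ and $j\in\cJ_i$, the upward messages $U$ and the downward messages $D$ are defined for $k=1,\dots,N$ by
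\begin{align}
D_j^0(v)&=1, \label{eq:init}\\
U_j^k(v)&=P(v)\prod_{l\in\cJ_i\setminus\{j\}}D_l^{k-1}(v), \label{eq:up}\\
D_j^k(v)&=\sum_{u\in W_j,\;u\sim v}\ \ \prod_{v'\sim u,\;v'\neq v}U_j^k(v'). \label{eq:down}
\end{align}
Equation (\ref{eq:down}) is the usual check-node rule: the neighbors of $(i,\alpha)$ in $W_j$ are the solutions $\bldb$ of check $j$ with $b_i=\alpha$, and the other neighbors of such a solution are the vertices $(l,b_l)$ with $l\in\cI_j\setminus\{i\}$. After $N$ iterations the decoder computes
\begin{equation}
g(v)=P(v)\prod_{j\in\cJ_i}D_j^N(v)\quad(v\in V_i) \label{eq:belief}
\end{equation}
and selects a maximizer of $g$ in each block $V_i$.

We say that the SP decoder \emph{recovers} $\bldc$ from $P$ if, for every $i$, the only maximizer of $g$ in $V_i$ is $(i,c_i)$.

\section{Main Result}

\noindent{\bf Symmetry Condition} \cite{Flanagan}{\bf .}
To every $\beta\in\rrr$ there corresponds a bijection $\tau_\beta$ of $\Sigma$, which is a Euclidean isometry if $\Sigma$ is infinite, with
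\begin{equation}
p(\tau_\beta(y)\,|\,\alpha)=p(y\,|\,\alpha+\beta)\quad(y\in\Sigma,\ \alpha\in\rrr). \label{eq:symmetry}
\end{equation}

A \emph{codeword error} occurs when the decoder does not recover the transmitted codeword. Thus ties count as errors. This agrees with \cite{Flanagan}, where the error event contains every received word that may lead to a wrong output.

\begin{theorem}[Flanagan]\label{thm:main}
If the symmetry condition holds, then all codewords of $\code$ have the same probability of codeword error

(a) under LP decoding;

(b) under SP decoding with any number $N$ of iterations.
\end{theorem}

\begin{IEEEproof}
Fix $\bldc\in\code$ and define
\[
\sigma(i,\alpha)=(i,\alpha+c_i),\qquad \sigma(j,\bldb)=(j,\bldb+\bldx_j(\bldc)).
\]
Since $\bldx_j(\bldc)$ belongs to the group $\code_j$, the map $\sigma$ permutes each block. Since $b_i=\alpha$ if and only if $b_i+c_i=\alpha+c_i$, it is an automorphism of $\Gamma$.

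Formulas (\ref{eq:w})--(\ref{eq:belief}) specify vertices only through blocks and adjacency. Composing all of the functions $P,f,w,U_j^k,D_j^k,g$ with $\sigma$ therefore only reorders these formulas and their terms: a formula at $v$ for the composed functions is the same formula at $\sigma(v)$ for the original ones. So when the input $P$ is replaced by $P\circ\sigma$, the optimal solutions $f$ become $f\circ\sigma$, and the output $g$ of the recursion becomes $g\circ\sigma$. As $\sigma(i,0)=(i,c_i)$ for all $i$, either decoder satisfies
\begin{equation}
\text{$\bldc$ is recovered from $P$}\iff\text{$\zeros$ is recovered from $P\circ\sigma$}. \label{eq:equivalence}
\end{equation}

Now let $\bldy$ be the channel output when $\bldc$ is sent, and put $\tilde y_i=\tau_{c_i}(y_i)$. Condition (\ref{eq:symmetry}) says that
\[
P_{\bldy}\circ\sigma=P_{\tilde{\bldy}} .
\]
The $\tilde y_i$ are independent. Each has density $p(\cdot|0)$, because $y_i$ has density $p(\cdot|c_i)=p(\tau_{c_i}(\cdot)|0)$ and $\tau_{c_i}$ preserves the measure on $\Sigma$. Hence $\tilde{\bldy}$ is distributed as the channel output when $\zeros$ is sent. By (\ref{eq:equivalence}), the codewords $\bldc$ and $\zeros$ have the same error probability.
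\end{IEEEproof}

\begin{remark}
The proof matches the maximizers of the two decoding problems one to one. The theorem therefore also holds if ties are broken uniformly at random, either independently in each block $V_i$ for SP decoding, or among the optimal extreme points for LP decoding.

Some condition on ties is necessary. Take $\cH=(1\;\;1)$ over $GF(2)$, $N\ge1$, and a binary symmetric channel with crossover probability $0<\varepsilon<1/2$. Both decoders have a tie on the received words $01$ and $10$. If ties always go to $0$, the error probability is $\varepsilon^2$ for the codeword $00$ and $2\varepsilon-\varepsilon^2$ for $11$.
\end{remark}

\begin{remark}
The SP decoder may also stop early when its decisions pass a syndrome check, with ties either failing the check or broken at random as above. At every iteration the decisions on $P\circ\sigma$ are those on $P$ minus $\bldc$, provided that the random choices are matched by $\sigma$. Subtracting $\bldc$ does not change the syndrome, so the two runs stop at the same iteration and the theorem still holds.
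\end{remark}

\section{Application: PSK Modulation}

For completeness we verify the symmetry condition in the main example of \cite{Flanagan}. Suppose that the additive group of $\rrr$ is cyclic with generator $a$, and map $ka$ to the phase-shift keying (PSK) signal $M(ka)=\exp(2\pi\imath k/q)$. Then $M(\alpha+\beta)=M(\alpha)M(\beta)$. With additive circularly symmetric noise, such as white Gaussian noise, the density has the form $p(y|\alpha)=\varphi(|y-M(\alpha)|)$. The rotation $\tau_\beta(y)=y/M(\beta)$ satisfies
\[
|\tau_\beta(y)-M(\alpha)|=|y-M(\alpha+\beta)|,
\]
which gives (\ref{eq:symmetry}).

For flat fading, suppose that the gains $h$ are independent from symbol to symbol, have a common density $\rho$ on $\mathbb{C}$, and are known at the receiver. Then $\Sigma=\mathbb{C}^2$ and $p(y,h|\alpha)=\rho(h)\,\varphi(|y-hM(\alpha)|)$, and (\ref{eq:symmetry}) holds with $\tau_\beta(y,h)=(y/M(\beta),h)$. Theorem~\ref{thm:main} thus applies to both channels.

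\end{document}
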